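# The Price of Uncorrelation in Adversarial Congestion Team Games at Every Interceptor Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the congestion team game of Orzech and Rinard, $n$ agents pick $s$–$t$ paths in an acyclic graph with unit edge costs, and each of $k$ interceptors adds $\alpha$ to the cost of one edge. The price of uncorrelation (PoU) is the factor by which the agents' optimal cost grows when they lose shared randomness. It is known to be at most $\min(m_c,n)$, where $m_c$ is the mincut size, and to converge to $m_c(1-(1-1/m_c)^n)$ as $\alpha\to\infty$.

We treat every such graph and every $\alpha>0$. For the SUM cost we give an exact formula for the PoU in terms of mincost flows, proving a conjecture of Orzech and Rinard. For the MAX cost we give a similar formula, and show that the PoU lies between $3/4$ and $\mathrm e/(\mathrm e-1)$ times its value. When $n$ is part of the input, the MAX PoU is NP-hard to approximate within some constant factor. Finally, for each graph we determine the largest PoU over all finite menus of nonnegative edge costs available to the interceptors.

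## 1 Introduction

Congestion games [Ros73] describe agents who share the edges of a network. Orzech and Rinard [OR23] study an adversarial team version, with applications to fare evasion and security. A team of $n$ agents travels from $s$ to $t$ in a directed acyclic graph $G$, while $k$ interceptors each raise the cost of one edge by $\alpha$. Under the SUM cost, the team pays once for every edge it uses. Under the MAX cost, it pays for its most expensive path.

Agents with shared randomness can all follow one random path. Agents who randomize independently scatter, and so they are easier to intercept. The ratio of the two optimal costs is the *price of uncorrelation* $r$, an index due to Basilico et al. [BCDG17]. Write

$$\mathcal E_{z,n}=z\left(1-\left(1-\tfrac1z\right)^n\right).$$

The main theorem of [OR23] (Theorem 7 and Corollary 2 there) states that $r\le\min(m_c,n)$ for both costs. It also places $r$ within a factor $1\pm\varepsilon$ of $\mathcal E_{m_c,n}$, once $\alpha$ exceeds a threshold that grows with the path lengths and with $1/\varepsilon$. Below that threshold, it leaves the order of magnitude of $r$ open on general graphs. Our results need no threshold.

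**Illustrating example.** The following graph has overlapping paths, so the exact results of [OR23] do not cover it.

*Example 1.* Take the path $s\to u\to v\to t$, and add a three-edge path from $s$ to $v$ and another from $u$ to $t$. The shortest path has length 3. The only edge-disjoint pair of paths has total length 8. For $n=2$, $k=1$ and the SUM cost, our formula gives

$$r=\frac{\min\left(\alpha+3,\ \frac34(\alpha+8)\right)}{\min\left(\alpha+3,\ \frac12(\alpha+8)\right)}.$$

Thus $r=1$ for $\alpha\le2$. It then increases, and equals $\mathcal E_{2,2}=3/2$ for $\alpha\ge12$.

### 1.1 Our results

Let $S_i$ be the least total length of $i$ edge-disjoint $s$–$t$ paths, for $1\le i\le m_c$. Each $S_i$ is the cost of a mincost flow.

**Theorem 1 (Informal version of Theorem 5).** For the SUM cost and all $G,n,k,\alpha$, mixing uniformly over a suitable set of edge-disjoint paths is optimal, and

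$$r=\frac{\min_i\ \mathcal E_{i,n}(S_i+k\alpha)/i}{\min_i\ (S_i+k\alpha)/i}.$$

The optimality claim is the conjecture in [OR23, Equation (5)], where it is proved for graphs consisting of disjoint paths. It follows that $r\le\mathcal E_{m_c,n}$ at every $\alpha$, for both costs.

For the MAX cost, the factor $\mathcal E_{i,n}$ applies only to the interception term.

**Theorem 2 (Informal version of Theorem 6).** For the MAX cost and all $G,n,k,\alpha$, the PoU lies between $\frac34$ and $\frac{\mathrm e}{\mathrm e-1}$ times

$$\frac{\min_i\ (S_i+\mathcal E_{i,n}\,k\alpha)/i}{\min_i\ (S_i+k\alpha)/i}.$$

The two PoUs have the same limit but behave differently at finite $\alpha$. The SUM PoU is nondecreasing in $\alpha$. On suitable graphs, the MAX PoU alternates between nearly $1$ and nearly $n$ any prescribed number of times (Theorem 8).

We do not claim that the constants in Theorem 2 are optimal. However, unless $\mathrm P=\mathrm{NP}$, every efficiently computable formula loses some constant factor.

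**Theorem 3 (Informal version of Theorem 7).** When $n$ is part of the input, the MAX PoU is NP-hard to approximate within some constant factor, even for $k=1$ and a fixed $\alpha$.

Our last result allows more general interceptors, for example ones whose strength depends on the edge.

**Theorem 4 (Informal version of Theorem 9).** Let the interceptors choose from a finite menu of nonnegative edge costs. For both costs, the largest PoU over all menus with positive correlated value is exactly $\mathcal E_{M_c,n}$. Here $M_c$ is the largest size of an inclusion-minimal $s$–$t$ cut of $G$.

### 1.2 Our techniques

*A decomposition that preserves the largest edge probability.* We write the edge probabilities of any strategy as an average of those of uniform distributions on edge-disjoint paths. We do this so that the largest edge probability is averaged exactly as well (Lemma 3). Jensen's inequality then gives the SUM formula, and it is also the first step of the MAX lower bound.

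*Discarding long paths.* A mincost flow controls the average path length, whereas MAX is sensitive to the longest path. We keep only the shortest paths of the flow. An integral estimate shows that the best cutoff loses a factor of at most $\mathrm e/(\mathrm e-1)$.

*Integrality from concavity.* Under MAX, it is wasteful to send paths of different lengths through one edge. In our hard instances, a nearly optimal strategy must therefore reserve almost every edge for a single path length. This lets us encode an integral two-commodity flow problem.

### 1.3 Organization

Section 2 discusses related work, and Section 3 gives the model and general lemmas. Sections 4 and 5 treat SUM and MAX, and Section 6 treats general interceptors. The appendices contain the proofs.

## 2 Related Work

*Team-maxmin equilibria and the PoU.* Von Stengel and Koller [vSK97] showed that an optimal independent team strategy extends to a Nash equilibrium. Basilico et al. [BCDG17] showed that the PoU of normal-form games can be exponential in the team size. Hansen et al. [HHMS08] study the hardness of minmax values in general normal-form games. Our hardness result is for the specific MAX game.

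*Congestion team games.* The closest work is [OR23], from which we take the model and the AM–GM reduction to identically distributed agents. That paper derives the expression in Theorem 1 as the PoU $r_U$ of agents *restricted* to uniform strategies. It studies the monotonicity, upper bound and computation of $r_U$, and notes that its conjecture would transfer these properties to $r$. We supply the lower bound against unrestricted strategies. For MAX, [OR23] shows that uniform strategies are nearly optimal for large $\alpha$ but often not optimal. We bound their loss by an absolute constant at every $\alpha$.

*Interdiction and flows.* The correlated game is essentially the budgeted shortest-path interdiction problem, which Fulkerson and Harding [FH77] solve by mincost flows. Washburn and Wood [WW95] solve a path-versus-edge game by maximum flows, a viewpoint we use in Section 6. Lemma 3 is a variant of the decomposition of multiroute flows [Kis96, AO02], and the use of extreme flows for concave costs is classical [Zan68].

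*Disjoint paths.* Our reduction uses the variable and clause gadgets of Even, Itai and Shamir [EIS76]. It also uses Vygen's idea of balancing all degrees with a third commodity [Vyg95]. The new part is the analysis showing that the MAX cost forces near-integrality.

## 3 Preliminaries

### 3.1 Notations

We write $\Delta A$ for the distributions on $A$, $U_A$ for the uniform one, and $X^n$ for $n$ independent copies of $X$. Euler's number is $\mathrm e$, while $e$ denotes an edge. Throughout, $n,k\ge1$, $\alpha>0$, and

$$K=k\alpha,\qquad g(x)=1-(1-x)^n\quad(0\le x\le1).$$

Thus $\mathcal E_{z,n}=z\,g(1/z)$ for real $z\ge1$.

### 3.2 The model

**The graph.** $G$ is a directed acyclic multigraph with edge set $E$, in which every edge lies on an $s$–$t$ path. The set of these paths is $P_{st}$, and we view paths as edge sets. The mincut size $m_c$ is also the largest number of edge-disjoint paths. For $1\le i\le m_c$, fix a family $P_i^*$ of $i$ edge-disjoint paths with least total length $S_i$. Minima over $i$ are taken over this range.

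**The cost functions.** The agents choose $a\in P_{st}^n$ and the interceptors choose $d\in E^k$. Edge $e$ then costs $c_d(e)=1+\alpha|\{j:d_j=e\}|$, and $c_d$ extends additively to edge sets. The team pays

$$\mathrm{SUM}(a,d)=c_d(a_1\cup\dots\cup a_n)\qquad\text{or}\qquad \mathrm{MAX}(a,d)=\max_j c_d(a_j).$$

**Price of uncorrelation.** For a cost $C$ and $\sigma\in\Delta(P_{st}^n)$, let $F^C(\sigma)=\max_d\mathbb E_{a\sim\sigma}C(a,d)$. The *correlated value* is the minimum of $F^C$ over all $\sigma$. The *uncorrelated value* $V_n^C$ is its minimum over product distributions. The PoU $r^C$ is the uncorrelated value divided by the correlated value.

**The strategies.** For $X\in\Delta P_{st}$, put

$$x_e=\Pr_{p\sim X}(e\in p),\qquad \beta(X)=\max_e x_e,\qquad L(X)=\mathbb E_{p\sim X}|p|=\sum_e x_e.$$

As in [OR23], a *uniform strategy* is $U_P^n$, where $P$ consists of the $j$ shortest members of an inclusion-maximal family of edge-disjoint paths, for some $j\ge1$. Ties may be broken arbitrarily.

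### 3.3 General lemmas

These lemmas are proved in Appendix A.

**Lemma 1.** The function $g$ is strictly increasing and concave, and

$$(1-1/\mathrm e)\min(1,nx)\le g(x)\le\min(1,nx).$$

The quantity $\mathcal E_{z,n}$ is nondecreasing in $z$, strictly so if $n\ge2$, and tends to $n$ as $z\to\infty$.

**Lemma 2.** For both costs, the correlated value is

$$V_1=V_1(K):=\min_X\big(L(X)+K\beta(X)\big),$$

and $V_n^C=\min_XF^C(X^n)$. Moreover,

$$F^{\mathrm{SUM}}(X^n)=\sum_e g(x_e)+Kg(\beta(X)),\qquad F^{\mathrm{MAX}}(X^n)=\max_e f_e(X),$$

where $f_e(X)=\mathbb E_{a\sim X^n}\max_j\big(|a_j|+K\,1\{e\in a_j\}\big)$.

**Lemma 3.** For every $X\in\Delta P_{st}$ there is a random nonempty family $P$ of edge-disjoint paths such that

$$\beta(X)=\mathbb E\frac1{|P|}\qquad\text{and}\qquad x_e=\mathbb E\frac{1\{e\in\bigcup P\}}{|P|}\quad\text{for every }e.$$

**Lemma 4.** If $1\le j\le i$ and $P$ consists of the $j$ shortest paths of $P_i^*$, then $U_P^n$ is a uniform strategy.

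## 4 SUM Cost

The proofs for this section are in Appendix B. We begin with the exact value.

**Theorem 5.** For all $G,n,k,\alpha$,

$$V_n^{\mathrm{SUM}}=\min_i\ \mathcal E_{i,n}\frac{S_i+K}{i},\qquad V_1=\min_i\frac{S_i+K}{i}.\tag{1}$$

If $i$ attains the first minimum, then the uniform strategy $U_{P_i^*}^n$ is optimal for uncorrelated agents.

So $m_c$ mincost flow computations determine the PoU for all $n,k,\alpha$ at once. To describe its order of magnitude, define the *effective cut size*

$$\mu=\frac{S_1+K}{V_1}.$$

This is the factor that a single agent saves by randomizing. By (1), $1\le\mu\le m_c$, and $\mu\to m_c$ as $\alpha\to\infty$.

**Corollary 1.** For all $G,n,k,\alpha$:

1. (Bounds) $\mathcal E_{\mu,n}\le r^{\mathrm{SUM}}\le\min(\mu,\mathcal E_{m_c,n})$. In particular, $(1-1/\mathrm e)\min(\mu,n)\le r^{\mathrm{SUM}}\le\min(\mu,n)$.
2. (Monotonicity) $r^{\mathrm{SUM}}$ is nondecreasing in $\alpha$.
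3. (Equality) For $n\ge2$, $r^{\mathrm{SUM}}=\mathcal E_{m_c,n}$ if and only if $i=m_c$ attains the first minimum in (1). This happens for all sufficiently large $\alpha$.

## 5 MAX Cost

The proofs for this section are in Appendix C.

### 5.1 General $s$–$t$ graphs

The counterpart of the first minimum in (1) is

$$W_n=\min_i\frac{S_i+\mathcal E_{i,n}K}{i}=\min_i\left(\frac{S_i}{i}+Kg(1/i)\right).$$

**Theorem 6.** For all $G,n,k,\alpha$,

$$\frac34\,W_n\le V_n^{\mathrm{MAX}}\le\frac{\mathrm e}{\mathrm e-1}\,W_n.$$

Some uniform strategy satisfies the upper bound, and hence costs less than $2.11\,V_n^{\mathrm{MAX}}$.

Dividing by $V_1$ gives Theorem 2. We also obtain an estimate in terms of the single-agent game. It replaces the term $n$ in Corollary 1 by the effect of making the interceptors $n$ times stronger.

**Corollary 2.** For all $G,n,k,\alpha$, we have $r^{\mathrm{MAX}}\le r^{\mathrm{SUM}}\le\mathcal E_{m_c,n}$. With absolute implied constants,

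$$r^{\mathrm{MAX}}=\Theta\left(\min\left(\mu,\ \frac{V_1(nK)}{V_1(K)}\right)\right).$$

Next, we show that there is no approximation scheme unless $\mathrm P=\mathrm{NP}$. The number of agents grows with the instance, and we make no hardness claim for fixed $n$.

**Theorem 7.** There are absolute constants $\alpha_0,\varepsilon_1>0$ such that approximating $r^{\mathrm{MAX}}$ within a factor $1+\varepsilon_1$ is NP-hard. This holds for instances with $k=1$, $\alpha=\alpha_0$, $n=m_c$, and at most 19 edges on every path.

### 5.2 Disjoint paths

Even on disjoint paths, the MAX PoU can be far from monotone.

**Theorem 8.** Let $n\ge2$, $k,J\ge1$ and $\varepsilon>0$. There are a graph of at least $n$ disjoint paths and values $\alpha_1<\dots<\alpha_{2J}$ such that $r^{\mathrm{MAX}}\le1+\varepsilon$ at $\alpha_j$ for odd $j$, and $r^{\mathrm{MAX}}\ge n-\varepsilon$ at $\alpha_j$ for even $j$.

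## 6 General Interceptors

A *menu* is a finite nonempty set $\mathcal W\subseteq\mathbb R_{\ge0}^E$. The interceptors choose $w\in\mathcal W$, which replaces $c_d$ in SUM and MAX. The original game has the menu $\{c_d:d\in E^k\}$. Let $M_c$ be the largest size of an inclusion-minimal edge set that meets every $s$–$t$ path.

**Theorem 9.** For every $G$ and $n$, and for both costs, the maximum PoU over menus with positive correlated value is $\mathcal E_{M_c,n}$.

The proof is in Appendix D. Intuitively, general interceptors can ignore the mincut and operate on a larger cut, across which the agents scatter more.

## A Proofs of General Lemmas

*Proof of Lemma 1.* Differentiation gives monotonicity and concavity. The upper bound follows from Bernoulli's inequality. The lower bound follows from $g(x)\ge1-\mathrm e^{-nx}$ and the concavity of $1-\mathrm e^{-u}$. The remaining claims follow from $\mathcal E_{z,n}=\sum_{j=0}^{n-1}(1-1/z)^j$. ∎

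*Proof of Lemma 2.* For both costs,

$$C(a,d)\le\frac1k\sum_{j=1}^k C\big(a,(d_j,\dots,d_j)\big).$$

Indeed, $c_d$ is the average of the $k$ cost vectors on the right, and both costs are convex in the cost vector. So some best response puts all interceptors on one edge. Under $X^n$, edge $e$ is used with probability $g(x_e)$. This gives both formulas for $F^C(X^n)$.

Replacing $a$ by $(a_1,\dots,a_1)$ never increases either cost. Hence the correlated value is the single-agent value $V_1$.

Finally, let $\sigma=\sigma_1\times\dots\times\sigma_n$ and $X=\frac1n\sum_j\sigma_j$. For every $A\subseteq P_{st}$, the AM–GM inequality gives

$$\Pr_\sigma(\exists j:a_j\in A)=1-\prod_j(1-\sigma_j(A))\ge g(X(A))=\Pr_{X^n}(\exists j:a_j\in A).\tag{2}$$

For fixed $d$, the expected SUM cost is a nonnegative combination of these probabilities, with $A=\{p:e\in p\}$. The expected MAX cost is their integral over $\tau\ge0$, with $A=\{p:c_d(p)>\tau\}$. Thus $F^C(\sigma)\ge F^C(X^n)$. ∎

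*Proof of Lemma 3.* Let $b=\beta(X)$. The vector $x/b$ is an $s$–$t$ flow with entries in $[0,1]$ and value $1/b\ge1$. The flows with entries in $[0,1]$ and value at least 1 form an integral polytope, since adding a return edge with lower bound 1 turns them into circulations with integer bounds.

Hence $x/b=\sum_j\lambda_jy^j$ is a convex combination of 0–1 flows $y^j$ with values $i_j\ge1$. Comparing values gives $\sum_j\lambda_ji_j=1/b$. Since $G$ is acyclic, $y^j$ is the union of a family $Q_j$ of $i_j$ edge-disjoint paths.

Let $P=Q_j$ with probability $b\lambda_ji_j$. These probabilities sum to 1, and

$$\mathbb E\frac1{|P|}=b\sum_j\lambda_j=b,\qquad \mathbb E\frac{1\{e\in\bigcup P\}}{|P|}=b\sum_j\lambda_jy^j_e=x_e.\qquad∎$$

*Proof of Lemma 4.* Extend $P_i^*$ to an inclusion-maximal family of edge-disjoint paths. No added path is shorter than a member of $P_i^*$, since exchanging the two would lower $S_i$. So $P_i^*$ can be listed first when the family is sorted by length. ∎

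## B Omitted Proofs in Section 4

*Proof of Theorem 5.* Fix $X$ and take $P$ from Lemma 3. Jensen's inequality and $g(0)=0$ give

$$g(x_e)\ge\mathbb E\big[1\{e\in\textstyle\bigcup P\}\,g(1/|P|)\big],\qquad g(\beta(X))\ge\mathbb E\,g(1/|P|).$$

By Lemma 2,

$$F^{\mathrm{SUM}}(X^n)\ge\mathbb E\big[(|\textstyle\bigcup P|+K)\,g(1/|P|)\big]\ge\min_i\,(S_i+K)\,g(1/i).$$

The strategy $U^n_{P_i^*}$ is uniform by Lemma 4, and it costs exactly $(S_i+K)g(1/i)$. This proves the first formula. The second is the case $n=1$. ∎

*Proof of Corollary 1.* Let $j$ and $i$ attain the first and second minima in (1), respectively. Evaluating the first expression at $1$ and at $i$ gives

$$r^{\mathrm{SUM}}\le\mu,\qquad r^{\mathrm{SUM}}\le\mathcal E_{i,n}\le\mathcal E_{m_c,n}.\tag{3}$$

Also $S_j+K\ge\max(\mu,j)V_1$, so $r^{\mathrm{SUM}}\ge g(1/j)\max(\mu,j)$. If $j\le\mu$, this is at least $\mu g(1/\mu)=\mathcal E_{\mu,n}$. If $j>\mu$, it equals $\mathcal E_{j,n}\ge\mathcal E_{\mu,n}$. Lemma 1 completes Item 1.

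For $n=1$ the PoU is constant, so let $n\ge2$. The choice of $j$ and $i$ gives

$$\mathcal E_{j,n}\frac{S_j+K}{j}\le\mathcal E_{i,n}\frac{S_i+K}{i}\le\mathcal E_{i,n}\frac{S_j+K}{j}.$$

Hence $j\le i$ and $S_j\le S_i$. The PoU is continuous in $K$. On each of finitely many intervals it is a positive multiple of some $(S_j+K)/(S_i+K)$ with $j\le i$, which is nondecreasing. This proves Item 2.

If $j=m_c$, then $i=m_c$ and $r^{\mathrm{SUM}}=\mathcal E_{m_c,n}$. Conversely, that equality and (3) force $i=m_c$, so the first minimum equals its term at $m_c$. This term has the strictly smallest slope in $K$, so it is the minimum for large $K$. ∎

## C Omitted Proofs in Section 5

### C.1 The bounds

*Proof of Theorem 6.* **Lower bound.** Fix $X$ and an edge $e$ with $x_e=b=\beta(X)$, and put $\gamma=g(b)$. Lemma 3 and Jensen's inequality give

$$L(X)+K\gamma\ge\mathbb E\left[\frac{|\bigcup P|}{|P|}+Kg(1/|P|)\right]\ge W_n.$$

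Also $W_n\le S_1+K$. With $u=(L(X)-S_1)/K\ge0$, we obtain

$$W_n-S_1\le K\min(1,\gamma+u).\tag{4}$$

Let $B$ be the event that one of agents $2,\dots,n$ uses $e$, and let $\gamma'=\Pr(B)$. Then $\gamma=\gamma'+(1-\gamma')b\ge\gamma'$. On $B$ the cost is at least $S_1+K$. Off $B$ we bound it below by the cost of $a_1$, which is independent of $B$. Thus

$$\begin{aligned}f_e(X)&\ge\gamma'(S_1+K)+(1-\gamma')(L(X)+Kb)\\&=S_1+K\big(\gamma+(1-\gamma')u\big)\ \ge\ S_1+K(\gamma+u-\gamma u).\end{aligned}$$

If $u\ge1$, then $\gamma+u-\gamma u\ge1$. Otherwise $\xi=\gamma+u\le2$, and

$$\gamma+u-\gamma u\ge\xi-\xi^2/4\ge\tfrac34\min(1,\xi).$$

In both cases (4) gives $f_e(X)-S_1\ge\frac34(W_n-S_1)$. Hence $f_e(X)\ge\frac34W_n$, and Lemma 2 yields the lower bound.

**Upper bound.** Let $i$ attain $W_n$, and list $P_i^*$ as $p_1,\dots,p_i$ by nondecreasing length. Mixing uniformly over the first $j$ paths is a uniform strategy, and it costs at most $|p_j|+Kg(1/j)$. Put

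$$R=\min_{j\le i}\big(|p_j|+Kg(1/j)\big),\qquad z=Kg(1/i).$$

Then $0<z\le R$. Since $\mathcal E_{j,n}\le\mathcal E_{i,n}$, we have $Kg(1/j)\le zi/j$. So $|p_j|\ge R-z/v$ for every $v\in(\frac{j-1}i,\frac ji]$. Lengths are nonnegative, and therefore

$$\frac{S_i}i\ge\int_{z/R}^1\left(R-\frac zv\right)dv=R-z-z\ln\frac Rz.$$

As $z\ln(R/z)\le R/\mathrm e$, we conclude that $W_n=S_i/i+z\ge(1-1/\mathrm e)R$. The last claim follows from $\frac43\cdot\frac{\mathrm e}{\mathrm e-1}<2.11$. ∎

*Proof of Corollary 2.* MAX is at most SUM in every outcome, and the correlated values agree. This gives the first claim. Since $S_i/i\ge S_1$, (1) gives

$$\min_i\left(\frac{S_i}i+K\min(1,n/i)\right)=\min\big(S_1+K,\ V_1(nK)\big).$$

By Lemma 1, $W_n$ lies between $1-1/\mathrm e$ and $1$ times this quantity. Apply Theorem 6 and divide by $V_1(K)$. ∎

### C.2 Hardness of approximation

We use the following result [Fei98, Proposition 2.1.2]. Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.

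Fix such a formula, with $N_1=N$ variables and $N_2=5N/3$ clauses. All implied constants in this subsection are absolute.

**The core.** Each core vertex $v$ has a level $\lambda(v)$.

- For each variable $x$, create $x^-$ at level 1 and $x^+$ at level 12. Join them by two internally disjoint 11-edge paths, one for each literal of $x$. Each of their edges goes up one level.
- Create a hub at level 1, and a vertex at level 13 for each clause.
- For each occurrence of a literal in a clause, mark a separate even-numbered edge of that literal's path. Add an edge from the hub to its tail, and an edge from its head to the clause vertex.

**The graph $G$.** Replace each core edge $uv$ by a path of length $\lambda(v)-\lambda(u)$. Set

$$(A_1,A_2,A_3)=(0,2,3),\qquad(B_1,B_2,B_3)=(2,1,0).$$

An *entrance of type $i$* at $v$ is a new $s$–$v$ path of length $\lambda(v)+A_i$. An *exit of type $j$* at $v$ is a new $v$–$t$ path of length $14-\lambda(v)+B_j$. Add:

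- one type 1 entrance at each $x^-$, and one type 1 exit at each $x^+$;
- $N_2$ type 2 entrances at the hub, and one type 2 exit at each clause vertex;
- the fewest type 3 entrances and exits that make the indegree of every core vertex equal its outdegree.

By balance, there are equally many type 3 entrances and exits, say $N_3$. The core has $O(N)$ edges, so $N_3=O(N)$. Let $m=N_1+N_2+N_3$. Then $m=O(N)$ and $N/m\le3/8$.

A path with entrance type $i$ and exit type $j$ has *type $(i,j)$*. Its length is $14+A_i+B_j$:

| | exit 1 | exit 2 | exit 3 |
|---|---|---|---|
| entrance 1 | 16 | 15 | 14 |
| entrance 2 | 18 | 17 | 16 |
| entrance 3 | 19 | 18 | 17 |

The graph is acyclic and balanced away from $s,t$, so $E$ splits into $m$ edge-disjoint paths. Hence $m_c=m$ and

$$|E|=14m+\sum_iN_i(A_i+B_i)=17m-N.$$

Let $\rho(v)$ be the length of a longest $s$–$v$ path. For $1\le j\le\rho(t)$, call $\{uv\in E:\rho(u)<j\le\rho(v)\}$ a *layer*. Every $s$–$t$ path has exactly one edge in each layer, so each layer has $m$ edges. There are at most 19 layers, and they cover $E$.

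**The game.** Take $n=m$, $k=1$ and $\alpha=K$, where $K\ge20$ is a sufficiently large absolute integer constant. We may assume $m\ge K\ln K$, since smaller formulas can be solved directly. Define

$$\varphi(y)=g(y/m)=1-(1-y/m)^m,\qquad\gamma=\varphi(1),\qquad\theta=17+\gamma\,(K-N/m).$$

Then $\frac12\le\gamma\le\frac34$. Since $(1-2/m)^m\ge\frac1{16}$, both $\varphi'$ and $-\varphi''$ lie in $[\frac1{32},1]$ on $[0,2]$.

**Lemma 5.** If the formula is satisfiable, then $V_n^{\mathrm{MAX}}\le\theta$.

*Proof.* Fix a satisfying assignment. For each variable, route a type $(1,1)$ path along its false literal. For each clause, route a type $(2,2)$ path through the edge marked for one of its true literals. These paths are edge-disjoint and use all entrances and exits of types 1 and 2. The remaining edges are balanced, so they split into type $(3,3)$ paths. We have partitioned $E$ into $N$ paths of length 16 and $m-N$ paths of length 17.

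For each of these paths, let

$$K_p=K+|p|-17,\qquad q_p=\frac{\gamma(K-N/m)}{K_p}<1.$$

The average of $K_p$ is $K-N/m$, so the average of $q_p$ is at least $\gamma$. Since $g^{-1}$ is increasing and convex,

$$\sum_pg^{-1}(q_p)\ge m\,g^{-1}(\gamma)=1.$$

Hence some distribution $X$ on these paths satisfies $g(X(p))\le q_p$ for every $p$.

Suppose an edge $e$ of $p$ is intercepted. The cost is $17+K_p$ if some agent takes $p$, and at most 17 otherwise. Thus $f_e(X)\le17+q_pK_p=\theta$. ∎

For the converse, given $X\in\Delta P_{st}$, put

$$y_e=mx_e,\qquad y_{e,\tau}=m\Pr_{p\sim X}(e\in p,\ |p|\ge\tau),\qquad z_e=\min(1,y_{e,17}).$$

**Lemma 6.** If $\max_ef_e(X)\le\theta+1/K$, then:

1. $y_e\le1+O(1/K)$ for every $e$, and $\sum_e|y_e-1|=O(m/K)$;
2. $\Pr_{p\sim X}(|p|>17)<1/K$;
3. $\sum_ez_e(1-z_e)=O(m/K)$.

*Proof.* Since $K$ exceeds every path length, an intercepted path costs more than any unintercepted one. Therefore $f_e(X)=K\varphi(y_e)+h_e$, where $h_e\in[0,19]$ is the expected length of the most expensive path:

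$$h_e=\sum_{\tau=1}^{19}\varphi(y_{e,\tau})+\mathbb E\Big[\max_j|a_j|\cdot1\{\text{no agent uses }e\}\Big].\tag{5}$$

Let $\psi_e=\theta+1/K-K\gamma-h_e$. Then $|\psi_e|=O(1)$ and $\varphi(y_e)\le\gamma+\psi_e/K$. For large $K$, the right side lies in $\varphi([0,2])$, where $\varphi^{-1}$ has a bounded second derivative. Taylor's theorem gives

$$y_e\le1+\frac{\psi_e}{K\varphi'(1)}+O(K^{-2}).\tag{6}$$

In particular, $y_e\le1+O(1/K)$. Every layer $D$ satisfies $\sum_{e\in D}(y_e-1)=0$, so $\sum_{e\in D}|y_e-1|=O(m/K)$. Summing over the layers proves Item 1. It follows that

$$L(X)=\frac1m\sum_ey_e=17-\frac Nm+O(1/K).\tag{7}$$

Summing (6) over a layer $D$ gives $\frac1m\sum_{e\in D}\psi_e\ge-O(1/K)$. By the definition of $\theta$ and (7), this says

$$\frac1m\sum_{e\in D}h_e\le17(1-\gamma)+\gamma L(X)+O(1/K).\tag{8}$$

We now bound the same average from below. Let $T$ be the largest integer with $\Pr_{p\sim X}(|p|\ge T)\ge1/K$. Then $L(X)\le T+19/K$, so (7) and $N/m\le3/8$ force $T\ge17$.

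The probability that no agent takes a path of length at least $T$ is at most $\mathrm e^{-m/K}\le1/K$. So the last term of (5) is at least

$$T\big(1-\varphi(y_e)-1/K\big)\ge(1-\gamma)T-O(1/K).$$

For $z\in[0,1]$ we have $\varphi(z)\ge\gamma z+z(1-z)/64$, because the difference is concave and vanishes at both endpoints. Apply this to $\min(1,y_{e,\tau})$, which is $y_{e,\tau}-O(1/K)$ by Item 1. Keeping the quadratic term only for $\tau=17$, we get

$$\sum_\tau\varphi(y_{e,\tau})\ge\gamma\sum_\tau y_{e,\tau}+\frac{z_e(1-z_e)}{64}-O(1/K).$$

Each path meets $D$ once, so $\sum_{e\in D}\sum_\tau y_{e,\tau}=mL(X)$. Averaging (5) over $D$ and comparing with (8) yields

$$(1-\gamma)(T-17)+\frac1{64m}\sum_{e\in D}z_e(1-z_e)\le O(1/K).$$

Both terms are nonnegative, and $1-\gamma\ge\frac14$. For large $K$ this forces $T=17$, which gives Item 2. Summing over the layers gives Item 3. ∎

**Lemma 7.** If $V_n^{\mathrm{MAX}}\le\theta+1/K$, then some assignment violates only $O(N/K)$ clauses.

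*Proof.* By Lemma 2, some $X$ satisfies the hypothesis of Lemma 6. Give each path $p$ the weight $mX(p)$, and let $\pi_{ij}$ be the total weight of type $(i,j)$.

By Item 1, row $i$ and column $i$ of $\pi$ each sum to $N_i+O(m/K)$. By Item 2 and the table, $\pi_{21},\pi_{31},\pi_{32}<m/K$. Column 1 now gives $\pi_{11}=N_1+O(m/K)$. Row 1 then gives $\pi_{12}=O(m/K)$, and column 2 gives $\pi_{22}=N_2+O(m/K)$.

Color $e$ red if $z_e<\frac12$, and blue otherwise. Type $(1,1)$ paths have length 16, so their weight on a blue edge is at most

$$y_e-y_{e,17}\le1-z_e+O(1/K)\le2z_e(1-z_e)+O(1/K).$$

Type $(2,2)$ paths have length 17, so their weight on a red edge is at most $z_e\le2z_e(1-z_e)$.

Keep only the entirely red paths of type $(1,1)$ and the entirely blue paths of type $(2,2)$. By Item 3 and $|E|\le17m$, these two types lose weight $O(m/K)$. Divide the remaining weights by $\max_ey_e=1+O(1/K)$. For $i=1,2$, we obtain a flow of value at least $N_i-O(m/K)$ that respects unit capacities and uses only entrances and exits of type $i$. The two flows have disjoint supports.

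Apply integrality of maximum flows within each support. This gives at least $N_i-O(m/K)$ paths of type $(i,i)$ for $i=1,2$, all mutually edge-disjoint.

Each of these type $(1,1)$ paths traverses one whole literal path, and they belong to distinct variables. Make those literals false, and assign the $O(m/K)$ remaining variables arbitrarily.

The type $(2,2)$ paths exit at distinct clauses. Each uses an edge marked for a literal of its clause, so no chosen type $(1,1)$ path traverses that literal. The literal is therefore true, unless its variable was assigned arbitrarily. Each variable occurs five times, so only $O(m/K)=O(N/K)$ clauses are violated. ∎

*Proof of Theorem 7.* Fix $\alpha_0=K$ so large that the bound in Lemma 7 is below $\varepsilon_0N_2$. Satisfiable formulas give $V_n^{\mathrm{MAX}}\le\theta$. Formulas in the other case of Feige's result give $V_n^{\mathrm{MAX}}>\theta+1/K$. Since $\theta\le K+17$, the two cases differ by a factor of at least $1+1/(K(K+17))$. The graph, $\theta$ and $V_1$ are computable in polynomial time, so the same gap is NP-hard to decide for $r^{\mathrm{MAX}}=V_n^{\mathrm{MAX}}/V_1$. ∎

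### C.3 Disjoint paths

*Proof of Theorem 8.* We choose strengths $K_j=k\alpha_j$ while building the graph in $J$ stages. Start from a single $s$–$t$ edge and $K_0=1$.

At strength $K$, adding disjoint paths of length at least $1+K$ changes neither value. Indeed, replacing such a path by the single edge never raises the MAX cost, and intercepting unused edges gains nothing.

Before stage $j$, suppose the graph has $q$ paths. Choose an integer $\ell\ge1+K_{2j-2}$. Add $M$ disjoint paths of length $\ell$, where $M\ge\max(n,nq/\varepsilon)$ and $\mathcal E_{q+M,n}>n-\varepsilon$. This preserves the PoU at all earlier strengths.

Set $K_{2j-1}=q\ell$. At this strength, a distribution with mass $z$ on the old paths satisfies

$$L(X)+K\beta(X)\ge(1-z)\ell+q\ell\cdot z/q=\ell.$$

So $V_1\ge\ell$. Independent uniform play on the new paths costs at most $\ell+q\ell n/M\le(1+\varepsilon)\ell$. Hence $r^{\mathrm{MAX}}\le1+\varepsilon$.

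Finally, let $q'=q+M$. Every $X$ has $\beta(X)\ge1/q'$, so $V_n^{\mathrm{MAX}}\ge Kg(1/q')$ at every strength $K$. Also $V_1\le(S_{q'}+K)/q'$. Thus

$$r^{\mathrm{MAX}}\ge\mathcal E_{q',n}\frac K{S_{q'}+K}.$$

Choose $K_{2j}>K_{2j-1}$ large enough that this is at least $n-\varepsilon$. ∎

## D Omitted Proof in Section 6

*Proof of Theorem 9.* As in Lemma 2, correlated agents may all take one path. For both costs, their value is therefore $\min_X\max_{w\in\mathcal W}\sum_ew_ex_e$. Let $X$ attain it, put $R=\mathcal E_{M_c,n}$, and give edge $e$ the capacity

$$u_e=g^{-1}\big(\min(1,Rx_e)\big).$$

Every $s$–$t$ cut contains an inclusion-minimal set $D$ that meets all paths. Such a set has $|D|\le M_c$ and $\sum_{e\in D}x_e\ge1$. If $Rx_e\ge1$ for some $e\in D$, then $D$ has capacity at least 1. Otherwise, since $g^{-1}$ is increasing and convex,

$$\sum_{e\in D}u_e\ge|D|\,g^{-1}\Big(\frac R{|D|}\sum_{e\in D}x_e\Big)\ge|D|\,g^{-1}\Big(\frac{\mathcal E_{|D|,n}}{|D|}\Big)=1.$$

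By the maxflow-mincut theorem there is a unit flow $y\le u$. It decomposes into a path distribution $Y$. Against any $w\in\mathcal W$, either cost of $Y^n$ is at most

$$\sum_ew_e\,g(y_e)\le R\sum_ew_ex_e.$$

So the PoU is at most $R$.

For equality, take an inclusion-minimal $D$ of size $M_c$, and let $\mathcal W$ consist of the indicator vectors of its single edges. By minimality, each $e\in D$ lies on a path that meets $D$ only in $e$. Mixing uniformly over one such path per edge costs $1/M_c$.

Every $X$ has $x_e\ge1/M_c$ for some $e\in D$. Hence the correlated value is exactly $1/M_c$, and by (2) the uncorrelated value is at least $g(1/M_c)$. The PoU is therefore at least $M_c\,g(1/M_c)=R$. ∎
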